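# Perfectly Stealthy State-Informed Attacks on Stationary Kalman–Bucy Filters: Finite Energy Protects Exactly Six Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an agent can conclude about its estimation error when its observations have exactly the attack-free law. The system is linear and time-invariant, with nondegenerate Gaussian noise and a stationary Kalman–Bucy filter. The sensors are trusted. The attacker sees the state and the observations, and adds a drift to the state. We prove that a perfectly stealthy attack of finite energy preserves the first six conditional moments of the sensed error. Conversely, every error law with these moments can be maintained, to any accuracy in the weak topology, by a finite-energy attack that leaves the observation law exactly unchanged. For attacks in $L^q$, with $q\ge2$ and $3q$ not an odd integer, six is replaced by $\lfloor3q\rfloor$. Perfectly stealthy design for bounded Lipschitz running losses thus reduces to a classical moment problem. Bounded perfectly stealthy attacks preserve the whole law of the sensed error, but this protection is fragile. In the scalar model with a fixed amplitude bound, a Kullback–Leibler budget $\varepsilon$ allows a time-averaged exceedance probability to rise by exactly the order $1/\log\log(1/\varepsilon)$.

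*Key words:* stealthy attack; Kalman–Bucy filtering; innovation process; moment problem.

## 1 Introduction

A standard way to validate a Kalman filter is to test whether its innovation is white Gaussian noise [12]. When the test is passed, the filter's Gaussian error law is used to set safety margins. This raises a basic security question: if an attack passes every possible test, how much of that error law remains valid?

In deterministic linear systems, undetectable attacks are described by the zero dynamics [15]. In stochastic systems, detectability is often measured by the Kullback–Leibler (KL) divergence. Trade-offs between this divergence and quadratic costs are known for actuator attacks [2, 9, 17] and sensor attacks [7]. Nonlinear models are treated in [8, 16]. A quadratic cost, however, says little about the probability of a large error.

The closest work is that of Zhou and Hu [18]. They introduce a continuous-time likelihood criterion and optimize additive attacks of finite energy. They also point out that state attacks can evade innovation-based detection. Their attacker sees only the observations, so it can only translate the Gaussian error law. A perfectly stealthy state attack of that kind has no effect on the sensed part of the error.

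We keep their dynamics and criterion, in the stationary case with trusted sensors, and allow the attacker to see the state. The contributions are the following.

1. **A moment certificate.** Under a perfectly stealthy attack of finite energy, the conditional moments of the sensed error up to order six are finite and have their Gaussian values. For attacks in $L^q$, with $q\ge2$ and $3q$ not an odd integer, the order is $\lfloor3q\rfloor$ (Theorem 4).

2. **A matching design.** Every adapted family of error laws satisfying these constraints is a limit of conditional laws produced by perfectly stealthy $L^q$ attacks (Theorem 7). This holds even when the whole state is sensed, so that there are no zero dynamics. It gives the exact worst case of every bounded Lipschitz running loss (Corollary 8). The attacks are unbounded and react without delay.

3. **A sharp rate for bounded attacks.** Under an amplitude bound, perfect stealth preserves the entire law of the sensed error. In the scalar model, however, the worst increase of a time-averaged exceedance probability at divergence $\varepsilon$ has order $1/\log\log(1/\varepsilon)$ (Theorem 11).

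The proofs draw on several earlier ideas. Deducing that a small semimartingale has small volatility is the mechanism of Norris's lemma [14]. Cancelling the error of one scale at the next is in the spirit of convex integration [4, 13]. We verify our attacks with the backward representation of a Gauss–Markov process [10]. Oscillating perturbations are standard in deconvolution, where they give singly logarithmic rates [3]. Drifts that are invisible in a Brownian motion are familiar from insider trading [5]. Here the hidden signal has a prescribed martingale part, and only its own drift can be chosen.

Section 2 sets up the model, and Section 3 gives the moment certificate. Sections 4 and 5 treat perfectly stealthy and bounded attacks. Section 6 gives a numerical illustration, and Section 7 concludes. The proofs are in the appendices.

**Notations.** The horizon $[0,T]$ is finite. We write $\nu(\varphi)=\int\varphi\,d\nu$ and $Q_r=[-r,r]^d$. The bounded-Lipschitz metric is $d_{\rm BL}$, and $\mathscr F^I$ is the augmented filtration of a process $I$. For an Itô process, $\operatorname{drift}$ and $\operatorname{vol}$ denote its two coefficients. "In measure" refers to $dt\otimes\mathbb P$. The positive constants $c,C$ may change from line to line.

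## 2 Agent's filter and attacked dynamics under partial observability

### 2.1 Model setup

After whitening the sensor noise, the attacked state $X^c\in\mathbb R^d$ and observation $Y^c\in\mathbb R^m$ satisfy
$$
dX^c_t=(AX^c_t+Bu_t+\rho_t)\,dt+\sigma\,dV_t,\qquad dY^c_t=HX^c_t\,dt+dW_t .
$$
Here $V,W$ are independent standard Brownian motions and $\rho$ is the state attack.

**Assumption 1.** The matrices are constant, $\Sigma:=\sigma\sigma^\top>0$, and $H$ has rank $m\ge1$. The initial state is $N(x_0,R)$, where $R>0$ solves
$$
AR+RA^\top+\Sigma-RH^\top HR=0. \tag{1}
$$

This assumption holds throughout. Put
$$
L=RH^\top,\qquad \Gamma=HRH^\top,\qquad A_c=A-LH,
$$
and let $\gamma$ denote both $N(0,R)$ and its density. The agent runs the nominal filter
$$
d\hat X_t=(A\hat X_t+Bu_t)\,dt+L\,dI_t,\qquad dI_t=dY^c_t-H\hat X_t\,dt,\qquad \hat X_0=x_0 .
$$
Its control is an affine feedback of $\hat X_t$ with continuous coefficients, such as the optimal feedback in [18].

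### 2.2 Attacked dynamics and admissible attacks

The control cancels from the equation for the error $Z=X^c-\hat X$:
$$
dZ_t=(A_cZ_t+\rho_t)\,dt+\sigma\,dV_t-L\,dW_t,\qquad dI_t=HZ_t\,dt+dW_t . \tag{2}
$$
We call $HZ$ the *sensed error*.

**Definition 2.** An attack consists of a filtered probability space carrying a Brownian motion $(V,W)$, an initial error $Z_0\sim\gamma$ measurable at time zero, and a progressively measurable process $\rho$. It belongs to $\mathscr A_q$ if $\mathbb E\int_0^T|\rho_t|^qdt<\infty$.

Thus $\mathscr A_2$ is the class of finite-energy attacks. The attacker may use the state, the observations and private randomness. Closed loops are understood as weak solutions.

Let $\pi_t$ be the conditional law of $Z_t$ given $\mathscr F^I_t$. Without attack, $\pi_t=\gamma$.

## 3 Detection framework and stealthiness characterization

### 3.1 Likelihood-based stealthiness

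**Definition 3.** The stealthiness $\mathcal S(\rho)$ is the KL divergence of the law of $I$ from Wiener measure. An attack is *perfectly stealthy* if $\mathcal S(\rho)=0$.

This is the expected log-likelihood used in [18]. The paths of $I$ and $Y^c$ determine each other, so perfect stealth means that $Y^c$ has its nominal law. Every detector then alarms with exactly its false-alarm probability.

We use two standard facts for $\rho\in\mathscr A_2$; see [6] and [11, Chapters 7–8]. First, $N_t=I_t-\int_0^t\pi_s(Hz)\,ds$ is an $\mathscr F^I$-Brownian motion, and
$$
\mathcal S(\rho)=\tfrac12\,\mathbb E\int_0^T|\pi_t(Hz)|^2dt. \tag{3}
$$
Second, for $\varphi\in C_b^2$,
$$
d\pi_t(\varphi)=\mathbb E[\operatorname{drift}\varphi(Z_t)\mid\mathscr F^I_t]\,dt+\big[\pi_t(\varphi Hz-L^\top\nabla\varphi)-\pi_t(\varphi)\pi_t(Hz)\big]\cdot dN_t . \tag{4}
$$
If $\rho$ is bounded, (4) also holds for polynomials.

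### 3.2 Moments certified by perfect stealth

Let $\mathcal M_K$ be the set of probability laws $\nu$ on $\mathbb R^d$ such that $\nu(|Hz|^K)<\infty$ and
$$
\int P(Hz)\,\nu(dz)=\int P(Hz)\,\gamma(dz)\quad\text{for every polynomial }P\text{ of degree at most }K .
$$

**Theorem 4.** *Let $q\ge2$, with $3q$ not an odd integer, and let $K=\lfloor3q\rfloor$. If $\rho\in\mathscr A_q$ is perfectly stealthy, then $\pi_t\in\mathcal M_K$ for almost every $(t,\omega)$. In particular, finite energy gives $\pi_t\in\mathcal M_6$.*

A Gaussian law is determined by its moments, which gives the following consequence.

**Corollary 5.** *If a perfectly stealthy attack belongs to every $\mathscr A_q$, for example if it is bounded, then the conditional law of $HZ_t$ is $N(0,\Gamma)$ almost everywhere.*

**Remark 6 (Origin of the exponent).** The sensor resolves an error of size $D$ in a time of order $D^{-2}$. Keeping a small conditional mass $w$ at that distance requires renewing it at speed $D^3$. The cost is of order $wD^{3q}$, while the contribution to the $j$th moment is $wD^j$. Remote mass therefore gives cheap control of the moments above order $3q$.

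## 4 Optimal design of perfectly stealthy attacks

The next theorem shows that, up to weak approximation, the constraints of Theorem 4 are the only ones.

**Theorem 7.** *Let $q\ge2$, $K=\lfloor3q\rfloor$ and $0<\eta<T$.*

*(i) For every $\nu\in\mathcal M_K$, some perfectly stealthy attack in $\mathscr A_q$ satisfies $d_{\rm BL}(\pi_t,\nu)\le\eta$ almost surely, for every $t\in[\eta,T]$.*

*(ii) Let $(\nu_t)$ be a progressively measurable functional of $I$ with values in $\mathcal M_K$. Some perfectly stealthy attack in $\mathscr A_q$ satisfies*
$$
\mathbb E\int_0^Td_{\rm BL}(\pi_t,\nu_t)\,dt\le\eta .
$$

*These attacks are feedbacks of the current error and the past innovations.*

The tolerance $\eta$ concerns only the error law. The innovation is exactly a Brownian motion.

**Corollary 8.** *(i) Let $q,K$ be as in Theorem 4. Let $\ell_t(z)$ be a progressively measurable functional of $I$ that is bounded and uniformly Lipschitz in $z$. Then*
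$$
\sup_{\rho\in\mathscr A_q,\ \mathcal S(\rho)=0}\mathbb E\int_0^T\ell_t(Z_t)\,dt=\mathbb E\int_0^T\sup_{\nu\in\mathcal M_K}\nu(\ell_t)\,dt ,
$$
*where $I$ is a Brownian motion on the right.*

*(ii) If $m=1$ and $a>\sqrt3$, then*
$$
\sup_{\rho\in\mathscr A_2,\ \mathcal S(\rho)=0}\frac1T\int_0^T\mathbb P\big(HZ_t>a\sqrt\Gamma\big)\,dt=\frac6{a^6-3a^4+9a^2+9}. \tag{5}
$$

Part (i) includes losses depending on the state and the control, since $X^c=\hat X+Z$ and $(\hat X,u)$ is a functional of $I$.

### 4.1 Solution strategy: designing the likelihood ratio

**Step (a).** We prescribe the likelihood ratio of the attacked law and recover the attack from it. Put
$$
\mu_t=LI_t,\qquad z=x-\mu_t,\qquad \mathcal L=Az\cdot\nabla+\tfrac12\Sigma:\nabla^2 .
$$
The coordinate $x=z+\mu_t$ removes the sensor noise from the error dynamics.

**Proposition 9.** *Work in the attack-free model. Let $f_t(x)>0$ and $\rho_t(x)$ be $\mathscr F^I$-adapted fields with $f_0=1$. Assume that $f,\partial_tf,\nabla f,\nabla^2f,\rho,\nabla\rho$ are almost surely jointly continuous, and that*
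$$
\gamma(z)(\partial_t+\mathcal L)f=\operatorname{div}\big[\gamma(z)(\Sigma\nabla f-\rho f)\big]. \tag{6}
$$
*Put $p_t(z)=\gamma(z)f_t(z+\mu_t)$. Assume that $\mathbb E\int p_t\,dz=1$ for all $t$ and that, for some $q\ge2$,*
$$
\mathbb E\int_0^T\!\!\int|\rho_t(z+\mu_t)|^qp_t(z)\,dz\,dt<\infty. \tag{7}
$$
*Then the feedback $\rho_t(Z_t+\mu_t)$ defines an attack in $\mathscr A_q$. Under it, $I_{[0,t]}$ has density $\int p_t\,dz$ with respect to Wiener measure, and $\pi_t$ has density proportional to $p_t$.*

**Step (b).** Perfect stealth now amounts to $\int p_t\,dz\equiv1$. The difficulty is that $f$ is differentiable in time, whereas $\mu$ is Brownian. We split $p_t$ into blocks of radius proportional to $2^n$. Each block nearly cancels the moment errors of the preceding ones, and the errors vanish in the limit.

**Remark 10.** For the attacks constructed in Theorem 7(i), $\pi_t(|Hz|^{K+1})=\infty$ on $[\eta,T]$. This can be achieved at arbitrarily small cost. Multiplying the mixing weight in the proof by a constant $\bar\kappa\in(0,1]$ keeps the attack perfectly stealthy, keeps this moment infinite, and makes the cost $O(\bar\kappa)$.

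## 5 Optimal design of bounded stealthy attacks

Corollary 5 suggests that actuator saturation restores the Gaussian error law. We now measure how stable that conclusion is.

**Theorem 11.** *Let $d=m=1$, and fix $\varrho>0$ and $a\in\mathbb R$. Define*
$$
\Delta(\varepsilon)=\sup\Big\{\int_0^T\big[\mathbb P(Z_t>a)-\gamma((a,\infty))\big]dt:\ |\rho|\le\varrho,\ \mathcal S(\rho)\le\varepsilon\Big\}.
$$
*There are $c,C>0$, depending on the model and on $T,\varrho,a$, such that for all sufficiently small $\varepsilon>0$,*
$$
\frac c{\log\log(1/\varepsilon)}\le\Delta(\varepsilon)\le\frac C{\log\log(1/\varepsilon)} .
$$

Under the information structure of [18], $\pi_t$ is a translate of $\gamma$, and (3) bounds the same quantity by $C\sqrt\varepsilon$. Access to the state therefore changes a square-root rate into a doubly logarithmic one. The attack behind the lower bound holds each conditional moment within a tolerance proportional to the square of the next one's tolerance.

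## 6 Numerical illustration

The table evaluates (5) for a scalar sensor.

| Threshold, in standard deviations | Nominal probability | Supremum under perfect stealth and finite energy |
|---|---|---|
| 3 | $1.35\times10^{-3}$ | $1.04\times10^{-2}$ |
| 4 | $3.17\times10^{-5}$ | $1.72\times10^{-3}$ |
| 5 | $2.87\times10^{-7}$ | $4.29\times10^{-4}$ |
| 6 | $9.87\times10^{-10}$ | $1.39\times10^{-4}$ |

If $H$ is invertible, Theorem 4 fixes the conditional mean and covariance of $Z$. The attacks then leave both the stealthiness measure and the quadratic degradation of [18] at their attack-free values. They can nevertheless make a six-sigma error more than $10^5$ times as likely.

## 7 Conclusions and future studies

For a stationary Kalman–Bucy filter with trusted sensors, an exactly nominal observation law certifies six moments of the sensed error against finite-energy state attacks. Up to weak approximation, it certifies nothing more about the current error. An amplitude bound restores the Gaussian law of the sensed error, with only doubly logarithmic stability in the scalar case.

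We have not determined the least energy needed for a given distortion, the constants in Theorem 11, or the endpoint case in which $3q$ is an odd integer. Restricted actuation, reaction delays and nonlinear sensors also remain to be studied.

## A Proof of Theorem 4 in Section 3

For functions on $\mathbb R^m$, set $\partial_i^*\varphi(y)=y_i\varphi(y)-(\Gamma\nabla\varphi(y))_i$. The Hermite polynomials $\mathrm{He}_\alpha=(\partial^*)^\alpha1$ have leading term $y^\alpha$, and have zero $N(0,\Gamma)$-mean for $\alpha\ne0$. The moment conditions defining $\mathcal M_K$ therefore say that $\mathrm{He}_\alpha(Hz)$ has mean zero for $1\le|\alpha|\le K$.

Let $S=HZ$. Then $dS=r\,dt+dM^S$, where $\mathbb E\int_0^T|r|^qdt<\infty$ and $M^S$ is a Brownian motion with constant covariance. In this appendix, $\pi_t(\cdot)$ denotes conditional expectation given $\mathscr F_t^I$, and test functions are evaluated at $S_t$. Put $q'=q/(q-1)$.

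By (3), $\pi_t(S)=0$ almost everywhere, so $N=I$. By (4), the volatility of $\pi_t(\varphi)$ is $(\pi_t(\partial_i^*\varphi))_i$.

**Step 1. Bound the conditional tails.** Let $v_t(D)=D^{3q}\,\mathbb P(|S_t|>D\mid\mathscr F^I_t)$. We claim that
$$
\mathbb E\int_0^Tv_t(D)^{1/q}dt\longrightarrow0\qquad(D\to\infty). \tag{8}
$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a coordinate $i$ and a sign, and put
$$
n=8\lceil q\rceil,\qquad\delta=D^{-4q},\qquad P_t=\delta+\pi_t\big(\chi(\pm S_i/D)^n\big).
$$
Jensen's inequality gives $\pi_t(\chi^{n-2})\le P_t^{1-2/n}\le DP_t$. Hence the $i$th volatility component of $P$, multiplied by the chosen sign, is at least $D(P-\delta)-CP$. For large $D$,
$$
|\operatorname{vol}P|^2\ge D^2P^2/8-D^2\delta^2 .
$$
With $e^D_t=\pi_t(|r|^q\mathbf 1_{|S|>D})$, Hölder's inequality gives
$$
\operatorname{drift}P\le CD^{-1}P^{1/q'}(e^D)^{1/q}+CP .
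$$
Apply Itô's formula to $P^{1/q}$ and drop the nonnegative terminal value. For large $D$ this yields
$$
cD^3\,\mathbb E\int_0^TP_t^{1/q}dt\le DP_0^{1/q}+C\,\mathbb E\int_0^T(e^D_t)^{1/q}dt+CD^3\delta^{1/q}.
$$
The right side tends to zero, because $S_0$ is Gaussian and $r\in L^q$. Summing over coordinates and signs proves (8).

The expectation in (8) is also at most $TD^3$, so it is bounded over all $D>0$. For $D\ge1$, define
$$
\Theta_t=D^{-1}\pi_t\big(((1+|S|)\wedge3D)^{3q+1}\big),\qquad
\Upsilon_t=D\,\pi_t\big(|S|^{3q-1}\mathbf 1_{|S|>D}\big).
$$
A dyadic decomposition gives
$$
\Theta_t\le\frac CD+C\sum_{j\ge0}2^{-j}v_t(2^{-j}D),\qquad
\Upsilon_t\le C\sum_{j\ge0}2^{-j}v_t(2^jD).
$$
By (8) and the subadditivity of $x^{1/q}$, both tend to zero in measure. The same argument shows that $\pi_t(|S|^b)<\infty$ almost everywhere for every $b<3q$.

**Step 2. Truncate a vanishing moment.** We argue by induction. Suppose that $1\le k\le3q-1$ and that $\pi_t(\mathrm{He}_\alpha)=0$ almost everywhere for $1\le|\alpha|\le k$. This holds for $k=1$.

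Fix $|\alpha|=k$. Let $\chi_D(y)=\chi_1(y/D)$ be a smooth, radially nonincreasing cutoff, equal to $1$ for $|y|\le D$ and to $0$ for $|y|\ge2D$. Put
$$
U_t=\pi_t(\mathrm{He}_\alpha\chi_D),\qquad
\varsigma_t=\big(\pi_t(\partial_i^*(\mathrm{He}_\alpha\chi_D))\big)_i,\qquad
e_t=\pi_t((1+|r|)^q).
$$
Then $\varsigma=\operatorname{vol}U$, and the induction hypothesis gives $|U_t|\le C\Upsilon_t/D$ almost everywhere.

Apply (4) and Hölder's inequality, using $(3q-2)q'=3q+q'$ and $(3q-1)q'=3q+2q'$. We obtain
$$
|\operatorname{drift}U|\le CD\,\Theta^{1/q'}e^{1/q},\qquad
|\operatorname{drift}\varsigma|\le CD^2\Theta^{1/q'}e^{1/q},\qquad
|\operatorname{vol}\varsigma|\le CD\,\Theta . \tag{9}
$$

**Step 3. Show that its volatility vanishes.** Choose $c_D\to0$ so slowly that $\Upsilon/\sqrt{c_D}\to0$ in measure, and let $h=c_D/D^2$. All limits in this step are in measure, with $t\in[0,T-h]$.

Set
$$
\xi_t=D^{-1}\sup_{t\le u\le t+h}((1+|S_u|)\wedge3D)^{3q+1}.
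$$
Decomposing the increment of $S$ gives
$$
\mathbb E[\xi_t\mid\mathscr F^I_t]\le C\Theta_t+CD^{2q}\,\mathbb E\Big[\Big(\int_t^{t+h}|r_u|\,du\Big)^q\Bigm|\mathscr F^I_t\Big]+\frac CD .
$$
The middle term has $L^1(dt\otimes\mathbb P)$ norm at most $Cc_D^q$. Thus the left side tends to zero. Since $\Theta_u\le\mathbb E[\xi_t\mid\mathscr F_u^I]$ on $[t,t+h]$, the conditional maximal inequality shows that the essential supremum of $\Theta$ over this window tends to zero.

The average $h^{-1}\int_t^{t+h}e_u^{1/q}du$ is bounded in $L^1$. By (9),
$$
h^{-1/2}\int_t^{t+h}|\operatorname{drift}U|\,du\to0,\qquad
\int_t^{t+h}\big(|\operatorname{drift}\varsigma|+|\operatorname{vol}\varsigma|^2\big)du\to0 .
$$
Lenglart's inequality gives $\sup_{t\le u\le t+h}|\varsigma_u-\varsigma_t|\to0$. A second application gives
$$
\varsigma_t\cdot\frac{I_{t+h}-I_t}{\sqrt h}=\frac{U_{t+h}-U_t}{\sqrt h}+o(1).
$$
The right side tends to zero, because $|U|/\sqrt h\le C\Upsilon/\sqrt{c_D}$. The normalized increment of $I$ is standard Gaussian and independent of $\varsigma_t$. Therefore $\varsigma\to0$ in measure.

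**Step 4. Remove the cutoff.** The term of $\varsigma$ containing $\nabla\chi_D$ is at most $C\Upsilon/D^2$. Hence $\pi_t(\mathrm{He}_\beta\chi_D)\to0$ in measure for every $|\beta|=k+1$.

If $k+1<3q$, Step 1 and dominated convergence give $\pi_t(\mathrm{He}_\beta)=0$.

If $k+1=3q$, then $k+1$ is even by assumption. So $|y|^{k+1}$ is a combination of these $\mathrm{He}_\beta$ and of polynomials of lower degree. It follows that $\pi_t(|S|^{k+1}\chi_D)$ has a finite limit in measure. Monotone convergence gives $\pi_t(|S|^{k+1})<\infty$, and dominated convergence again applies. This completes the induction. ∎

## B Proofs of Proposition 9, Theorem 7 and Corollary 8 in Section 4

### B.1 Proof of Proposition 9

In the attack-free model, $dZ=A_cZ\,dt+G\,d(V,W)$ with $G=[\sigma,-L]$. By (1), $Z$ is stationary with covariance $R$. Put
$$
\bar V_t=V_t-\int_0^t\sigma^\top R^{-1}Z_s\,ds,\qquad
\bar N=(\bar V,I)=(V,W)-\int_0^\cdot G^\top R^{-1}Z_s\,ds .
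$$
Itô's formula gives $\frac d{dt}\mathbb E[Z_t\bar N_t^\top]=A_c\,\mathbb E[Z_t\bar N_t^\top]$. Hence $\mathbb E[Z_t\bar N_s^\top]=0$ for $s\le t$. By Gaussianity, $Z_t$ is independent of $\bar N_{[0,t]}$, and the innovation theorem makes $\bar N$ a Brownian motion. Thus $Z_t$, $I_{[0,t]}$ and $\bar V_{[0,t]}$ are independent.

The process $\tilde X=Z+\mu$ satisfies $d\tilde X=AZ\,dt+\sigma\,dV$. Let $M$ be the stochastic exponential of $\int\rho_s(\tilde X_s)^\top\Sigma^{-1}\sigma\,dV_s$.

Fix $t$ and reverse time. The process $\check V_r=\bar V_{t-r}-\bar V_t$ is a Brownian motion in its own filtration enlarged initially by $(Z_t,I_{[0,t]})$. In this filtration the fields $f,\rho$ are known from the start, and $\check X_r=\tilde X_{t-r}$ solves
$$
d\check X_r=-(A+\Sigma R^{-1})(\check X_r-\mu_{t-r})\,dr+\sigma\,d\check V_r .
$$

In the Riemann sums for the stochastic integral defining $M$, replace $\rho_{s_i}(\tilde X_{s_i})$ by $\rho_{s_i}(\tilde X_{s_{i+1}})$. This adds $\int\operatorname{div}\rho\,ds$ to the limit and makes the integrands adapted to the reversed filtration. Consequently $\check M_r=M_t/M_{t-r}$ satisfies
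$$
d\check M_r/\check M_r=-\rho^\top\Sigma^{-1}\sigma\,d\check V_r+(\rho\cdot R^{-1}z-\operatorname{div}\rho)\,dr .
$$
The drift of $f_{t-r}(\check X_r)\check M_r$, divided by $\check M_r$, is therefore
$$
-\partial_tf-(A+\Sigma R^{-1})z\cdot\nabla f+\tfrac12\Sigma:\nabla^2f-\operatorname{div}(\rho f)+f\rho\cdot R^{-1}z .
$$
It vanishes by (6). A positive local martingale is a supermartingale, and $f_0=1$, so
$$
\mathbb E[M_t\mid Z_t,I_{[0,t]}]\le f_t(\tilde X_t). \tag{10}
$$

By (7) and (10), $\mathbb E\int_0^TM_t|\rho_t(\tilde X_t)|^2dt<\infty$. Along a localizing sequence, $\mathbb E[M_\tau\log M_\tau]$ is at most a constant times this quantity. Hence $M$ is a martingale. Both sides of (10) then have mean one, so equality holds.

By Girsanov's theorem, the measure $M_T\cdot\mathbb P$ gives a weak solution of (2) with the stated feedback. Equality in (10) identifies the laws and shows that its cost is (7). ∎

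### B.2 Auxiliary results

Let $f$ be an adapted field that is $C^1$ in time and $C^2$ in space, and pathwise bounded together with these derivatives. Put $p_t(z)=\gamma(z)f_t(z+\mu_t)$. Itô's formula, Gaussian integration by parts and (1) give
$$
\operatorname{drift}\int p_t=\int\gamma\,(\partial_t+\mathcal L)f,\qquad
\operatorname{vol}_i\int\mathrm{He}_\alpha(Hz)\,p_t=\int(\partial_i^*\mathrm{He}_\alpha)(Hz)\,p_t . \tag{11}
$$

The first lemma tracks a martingale by a differentiable process, with a sure bound on the error.

**Lemma 12.** *Let $q\ge2$, $0<\theta<1$ and $\lambda\ge1$. Let $M$ be a continuous vector local martingale with $\operatorname{tr}d\langle M\rangle\le\lambda^2dt$. There are continuous adapted processes $y,\beta$ with $y_0=0$, $dy=dM-\beta\,dt$, $|y|<\theta$, and*
$$
\mathbb E\int_0^T|\beta|^qdt\le C\lambda^{2q},\qquad
\mathbb P\Big(\sup_t|\beta_t|>\lambda^4\Big)\le C\lambda^{-2}.
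$$
*The constant depends only on $\theta,q,T$.*

*Proof.* Put $x=y/\theta$, $\Lambda=\lambda^2/\theta^2$ and $\beta=(q+2)\Lambda y/(1-|x|^2)$. The equation has a pathwise solution until $|x|$ reaches $1$. For $\Phi=(1-|x|^2)^{-q}$, Itô's formula gives
$$
\operatorname{drift}\Phi\le q\Lambda(1-|x|^2)^{-q-2}(1-3|x|^2)\le\Lambda(C-\Phi).
$$
Stopping yields $\mathbb P(\sup\Phi>b)\le C\Lambda/b$, so the boundary is never reached. It also yields $\mathbb E\int_0^T\Phi\,dt\le C$. Both estimates follow from $|\beta|^q\le C\lambda^{2q}\Phi$. ∎

**Lemma 13.** *There is a linear map sending each $\zeta\in C^1$, supported in $Q_r$ and with zero integral, to a field $J\in C^1$ supported in $Q_r$, such that*
$$
\operatorname{div}J=\zeta,\qquad\|J\|_\infty\le Cr\|\zeta\|_\infty,\qquad
\|\nabla J\|_\infty\le C(\|\zeta\|_\infty+r\|\nabla\zeta\|_\infty).
$$

*Proof.* Rescale a fixed smooth probability density to a density $\vartheta$ supported in $[-r,r]$. Let
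$$
P_i\zeta=\vartheta(z_1)\cdots\vartheta(z_i)\int\zeta\,dz_1\cdots dz_i .
$$
Then $P_0\zeta=\zeta$ and $P_d\zeta=0$, and $(P_{i-1}-P_i)\zeta$ has zero integral in $z_i$. Take its primitive in $z_i$ as the $i$th component of $J$. ∎

### B.3 Proof of Theorem 7

We work in the attack-free model, where $I$ is Brownian. Fix $\nu\in\mathcal M_K$ and an exponent $s$ with
$$
K\le3q<s<K+1 .
$$
In particular $s>6$. Hermite polynomials are evaluated at $Hz$. Constants may depend on the profile built in Step 1, but not on the scale index $n$.

**Step 1. Build a static profile with a power tail.** Choose a smooth $\varphi\ge0$ supported in $Q_2$ and equal to $1$ on $Q_1$. Since $H$ has rank $m$, there are smooth functions $\varphi_\alpha$ supported in $Q_1$ with
$$
\int(Hz)^\beta\varphi_\alpha(z)\,dz=\mathbf 1_{\alpha=\beta},\qquad|\alpha|,|\beta|\le K .
$$
Put $D_n=2^nD_0$ and $w_n=2^{-sn}w_0$. For $n\ge1$ and $a=(a_\alpha)_{|\alpha|\le K}$, define
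$$
\psi_n^a(z)=w_nD_n^{-d}\Big(\varphi+\sum_\alpha a_\alpha\varphi_\alpha\Big)(z/D_n),\qquad\psi_n=\psi_n^0 .
$$
We choose $D_0$, $w_0$ and a smooth $\psi_0\ge0$ supported in $Q_{D_0}$ so that $\psi=\sum_{n\ge0}\psi_n$ satisfies
$$
\int\mathrm{He}_\alpha\,\psi=\mathbf 1_{\alpha=0}\quad(|\alpha|\le K),\qquad d_{\rm BL}(\psi,\nu)\le\eta/2. \tag{12}
$$

To do this, mix $\nu$ with a small multiple of $\gamma$, then truncate and mollify. The resulting function has a fixed positive lower bound on $Q_1$, while its moment errors can be made arbitrarily small. Take $D_0$ large enough to contain its support and to meet the requirement in Step 2.

Next take $w_0$ small. Since $s>K$, the moments of $\sum_{n\ge1}\psi_n$ up to order $K$ are then arbitrarily small. A small combination of the $\varphi_\alpha$ removes all the remaining moment errors and preserves nonnegativity. This defines $\psi_0$. We set $\psi_0^a=\psi_0$.

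**Step 2. Let each block follow the innovation.** Fix a small $\theta>0$. Apply Lemma 12 to $D_nI$, obtaining $y^n,\beta^n$. Then
$$
\mu^n=L(I-y^n/D_n)
$$
is $C^1$, with derivative $L\beta^n/D_n$. For $C^1$ coefficients $a^n_t$ to be chosen, put
$$
f^n_t(x)=\frac{\psi_n^{a^n_t}(x-\mu^n_t)}{\gamma(x-\mu^n_t)} .
$$
The corresponding block $p^n_t(z)=\gamma(z)f^n_t(z+\mu_t)$ is
$$
p_t^n(z)=\psi_n^{a^n_t}\Big(z+\frac{Ly_t^n}{D_n}\Big)
\exp\Big(\frac{y_t^n\cdot Hz}{D_n}+\frac{y_t^n\cdot\Gamma y_t^n}{2D_n^2}\Big). \tag{13}
$$

Define the normalized moment vector
$$
\mathfrak m_n(p)=\Big(w_n^{-1}D_n^{-|\alpha|}\int\mathrm{He}_\alpha\,p\Big)_{|\alpha|\le K}.
$$
For $n\ge1$, it is affine in the coefficients:
$$
\mathfrak m_n(p^n)=g_n(y^n)+G_n(y^n)a^n .
$$
With $D=D_n$, the $(\alpha,\beta)$ entry of $G_n(y)$ is
$$
\int D^{-|\alpha|}\,\mathrm{He}_\alpha(DHz-\Gamma y/D)\,
e^{\,y\cdot Hz-y\cdot\Gamma y/(2D^2)}\,\varphi_\beta(z)\,dz .
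$$
The vector $g_n$ has the same expression with $\varphi$ in place of $\varphi_\beta$.

These expressions are smooth in $(y,1/D)$, and the matrix equals the identity at $(0,0)$. For large $D_0$ and small $\theta$, we therefore have $\|G_n(y)-\mathrm{Id}\|\le1/2$ on $|y|\le\theta$. On this ball, $g_n$, $G_n$ and $G_n^{-1}$ have $C^2$ bounds that are uniform in $n$.

**Step 3. Cancel the errors scale by scale.** The accumulated moment error is
$$
e^n=\mathfrak m_n\Big(\sum_{l\le n}(p^l-\psi_l)\Big).
$$
With $\mathsf D=\operatorname{diag}(2^{s-|\alpha|})$, it satisfies
$$
e^n=\mathsf De^{n-1}+g_n(y^n)-g_n(0)+G_n(y^n)a^n .
$$
The coefficient that would cancel it exactly is
$$
\bar a^n=-G_n(y^n)^{-1}\big[\mathsf De^{n-1}+g_n(y^n)-g_n(0)\big].
$$
This is an Itô process and need not be differentiable. We apply Lemma 12 to its martingale part, obtaining $\xi^n,\tilde\beta^n$, and set $a^n=\bar a^n-\xi^n$. Then $a^n$ has no martingale part, and
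$$
e^n=-G_n(y^n)\,\xi^n . \tag{14}
$$

Put $b_n=D_n^2+|\beta^n|+|\tilde\beta^n|$, with $\tilde\beta^0=0$, $a^0=0$ and $b_{-1}=0$. We check by induction that all Itô coefficients are continuous and that
$$
\begin{gathered}
|e^n|+|a^n|\le C\theta,\qquad|\operatorname{vol}e^n|\le CD_n,\\
|\operatorname{drift}e^n|\le Cb_n,\qquad|\dot a^n|\le C(b_n+b_{n-1}).
\end{gathered} \tag{15}
$$
For $n=0$ these bounds hold because $e^0$ is a smooth function of $y^0$ that vanishes at zero. We must show that the constants do not grow with $n$.

*Size.* The volatility bound at level $n-1$ lets us apply Lemma 12 with $\lambda=CD_n$. By (14), $|e^n|\le2\theta$ for every $n\ge1$. The definition of $\bar a^n$ then gives $|a^n|\le C\theta$, with $C$ independent of $n$ and $\theta$. Take $\theta$ so small that $|e^n|,|a^n|\le1$ and $|\sum a^n_\alpha\varphi_\alpha|\le1/2$.

*Volatility.* By (11), it suffices to show that
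$$
\Big|\int\mathrm{He}_\beta\sum_{l\le n}p^l\Big|\le Cw_nD_n^{|\beta|},\qquad1\le|\beta|\le K+1 .
$$
For $|\beta|\le K$, equation (12) shows that the integral equals
$$
w_nD_n^{|\beta|}e^n_\beta-\sum_{l>n}\int\mathrm{He}_\beta\,\psi_l .
$$
The bound follows from $s>K$. For $|\beta|=K+1$, the integral is at most $C\sum_{l\le n}w_lD_l^{K+1}$, and the bound follows from $s<K+1$. Neither estimate uses the volatility constant of the previous level.

*Drift.* Itô's formula in (14) bounds the drift of $e^n$ using only level $n$. Itô's formula for $\bar a^n$ then bounds $\dot a^n$. These formulas and (11) also give continuity of the coefficients. This proves (15).

Lemma 12 and the Borel–Cantelli lemma give, with constants now depending on $\theta$,
$$
\mathbb E\int_0^Tb_n^q\,dt\le CD_n^{2q},\qquad\sup_tb_n(t)=O(D_n^4)\quad\text{a.s.} \tag{16}
$$

Let $p^*=\sum_np^n$ and $f^*=\sum_nf^n$. The total mass of the first $n+1$ blocks differs from $\sum_{l\le n}\int\psi_l$ by $w_ne^n_0$, which tends to zero. Together with (12) and (13), this gives
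$$
\int p^*_t\,dz=1,\qquad\|p^*_t-\psi\|_{L^1}\le C\theta\qquad\text{for all }t. \tag{17}
$$
Here $C$ does not depend on $\theta$, so we may require $C\theta\le\eta/2$.

For small $\theta$, each $p^n$ is nonnegative and supported in $Q_{3D_n}$. Moreover,
$$
p^*\ge p^{n+2}\ge c\,w_nD_n^{-d}\qquad\text{on }Q_{3D_n}. \tag{18}
$$

**Step 4. Solve for the attack.** Let $\kappa_t\in[0,1]$ be adapted and $C^1$, with
$$
\kappa_0=0,\qquad|\dot\kappa|^q\le C\kappa^{q-1}. \tag{19}
$$
Set $f=1+\kappa(f^*-1)$. Then $p=(1-\kappa)\gamma+\kappa p^*$ is positive and has integral one.

Use a smooth dyadic partition of unity to write $\gamma=\sum\gamma_n$, with $\gamma_n$ supported in $Q_{3D_n}$ and $\|\gamma_n\|_{C^1}\le Cw_nD_n^{-d}$. The left side of (6) is $\sum\zeta_n$, where
$$
\zeta_n=\kappa\,\gamma(\partial_t+\mathcal L)f^n+\dot\kappa\,(p^n-\gamma_n).
$$
Put $E_n=(\kappa+|\dot\kappa|)\,w_n(b_n+b_{n-1})$. On $Q_{3D_n}$ the exponential in (13) is bounded, and each spatial derivative of $f^n$ costs a factor at most $CD_n$. Using (15) and $|\dot\mu^n|\le Cb_n/D_n$, we get
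$$
|\zeta_n|+D_n^{-1}|\nabla\zeta_n|\le CE_nD_n^{-d}. \tag{20}
$$
By (11) and (17), the partial integrals satisfy
$$
k_n:=\sum_{l\le n}\int\zeta_l
=\kappa w_n\operatorname{drift}e^n_0-\dot\kappa\sum_{l>n}\int(p^l-\gamma_l),
\qquad|k_n|\le C(\kappa+|\dot\kappa|)w_nb_n .
$$

Let $\omega_n$ be $\varphi(\cdot/D_n)$ normalized to have integral one, and put $k_{-1}=0$. The function
$$
\tilde\zeta_n=\zeta_n+k_{n-1}\omega_{n-1}-k_n\omega_n
$$
has zero integral, is supported in $Q_{3D_n}$, and satisfies (20). Lemma 13 gives $J_n$ supported in $Q_{3D_n}$ with
$$
\operatorname{div}J_n=\tilde\zeta_n,\qquad|J_n|\le CE_nD_n^{1-d},\qquad|\nabla J_n|\le CE_nD_n^{2-d}.
$$

By (16) and $s>6$, the series $\sum J_n$ almost surely converges in $C^1$, uniformly in time. Likewise $\sum f^n$ converges locally uniformly, together with one time derivative and two space derivatives. Since $k_n\omega_n\to0$ uniformly, $\operatorname{div}\sum J_n=\sum\zeta_n$. Therefore
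$$
\rho=\frac1p\sum_nF_n,\qquad F_n=\kappa\,\gamma\,\Sigma\nabla f^n-J_n ,
$$
solves (6) and has the regularity required by Proposition 9.

**Step 5. Bound the cost.** The field $F_n$ is supported in $Q_{3D_n}$ and satisfies $|F_n|\le CE_nD_n^{1-d}$. By (16), (18) and (19),
$$
\mathbb E\int_0^T\!\!\int\frac{|F_n|^q}{p^{q-1}}\,dz\,dt
\le Cw_nD_n^q\,\mathbb E\int_0^T\frac{(\kappa+|\dot\kappa|)^q}{\kappa^{q-1}}(b_n+b_{n-1})^q\,dt
\le Cw_nD_n^{3q}. \tag{21}
$$
The integrands are zero where $\kappa=0$. Since $s>3q$, the $q$th roots of these bounds are summable. Minkowski's inequality gives (7).

Proposition 9 now provides an attack in $\mathscr A_q$. It is perfectly stealthy because $\int p_t\equiv1$, and $\pi_t$ has density $p_t$. Take $\kappa=\chi^q$, where $\chi$ is smooth, starts at zero, and increases to $1$ by time $\eta$. Then (12) and (17) prove part (i).

The claims in Remark 10 follow from (18), since $s<K+1$, and from the homogeneity of (21) in $\kappa$.

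**Step 6. Treat adapted targets.** The space $(\mathcal M_K,d_{\rm BL})$ is separable. We can therefore approximate $(\nu_t)$ in the metric $\mathbb E\int d_{\rm BL}\,dt$ by a progressive process $\nu^{j(t)}$ taking finitely many values $\nu^1,\dots,\nu^J$.

Convolve each indicator $\mathbf 1_{j(t)=j}$ with a smooth causal probability kernel of short support, setting $j(t)=1$ for $t<0$. Mix the resulting weights slightly with the uniform weights, and multiply them by $\chi^q$. This gives adapted weights $\kappa^j$ that satisfy (19), have sum at most one, and are arbitrarily close to the indicators in $L^1(dt\otimes\mathbb P)$.

Construct $f^{*,j}$ for each $\nu^j$, and put
$$
f=1+\sum_j\kappa^j(f^{*,j}-1).
$$
Again $\int p_t\equiv1$. Equation (6) is linear in $(f,\rho f)$, so the fields $F_n$ for the different $j$ can be added. Since $p\ge\kappa^jp^{*,j}$, estimate (21) applies to each of them. Proposition 9 gives a perfectly stealthy attack in $\mathscr A_q$. Taking all the tolerances small proves part (ii). ∎

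### B.4 Proof of Corollary 8

In part (i), the upper bound follows from Theorem 4. For the lower bound, fix a dense sequence in $\mathcal M_K$. Let $\nu_t$ be its first member that maximizes $\nu(\ell_t)$ to within $\eta$. This process is progressive, so Theorem 7(ii) applies.

For part (ii), rescale the sensed error to unit variance. With the standard Hermite polynomials, let
$$
k_a(y)=\sum_{j=0}^3\frac{\mathrm{He}_j(a)\,\mathrm{He}_j(y)}{j!},\qquad
k_a(a)=\frac{a^6-3a^4+9a^2+9}6 .
$$
For $y\ge a>\sqrt3$ we have $k_a(y)\ge k_a(a)$. Any law with the first six Gaussian moments thus gives $(a,\infty)$ mass at most
$$
\mathbb E\,k_a(y)^2/k_a(a)^2=1/k_a(a).
$$

Conversely, let $a'>a$. The zeros of $\mathrm{He}_4(y)\mathrm{He}_3(a')-\mathrm{He}_3(y)\mathrm{He}_4(a')$ carry a positive quadrature for $N(0,1)$. It is exact through degree six and has weight $1/k_{a'}(a')$ at $a'$ [1, Chapter 1]. Lift it to $\mathbb R^d$ by a right inverse of $H$, and apply Theorem 7(i). Letting $\eta\to0$ and then $a'\downarrow a$ gives (5). ∎

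## C Proof of Theorem 11 in Section 5

Rescale the state so that $R=1$. Then $L=H\ne0$. In this appendix $\mathrm{He}_j$ are the standard Hermite polynomials in $z$.

### C.1 Upper bound

**Step 1. Compare moments.** Let $k=\lfloor\frac13\log\log(1/\varepsilon)\rfloor$ and $U_j=\pi_t(\mathrm{He}_j)$. By (4),
$$
dU_j=b_j\,dt+v_j\,dN,\qquad v_j=H(U_{j+1}-U_1U_j),\qquad U_j(0)=0\quad(j\ge1).
$$
Since $\rho$ is bounded, $\|Z_t\|_{L^p}\le C\sqrt p$. For $j\le k$, the $L^6(\mathbb P)$ norms of $U_j$ and $b_j$ are thus at most $\mathsf B=(Ck)^k$, uniformly in time.

Let $x_j=\|U_j\|_{L^2(dt\otimes\mathbb P)}$. Itô's formula for $(T-t)U_j^2$ gives
$$
\mathbb E\int_0^T(T-t)\,v_j^2\,dt\le C\mathsf Bx_j,\qquad j<k .
$$
Split the integral of $v_j^2$ at $T-\min(T,x_j^{1/2})$ and use $\mathbb Ev_j^2\le C\mathsf B^4$. This gives $\|v_j\|_2\le C\mathsf B^2x_j^{1/4}$. Interpolation also gives
$$
\|U_1U_j\|_2\le\|U_1\|_6\,\|U_j\|_2^{1/2}\|U_j\|_6^{1/2}\le C\mathsf B^2x_j^{1/4}.
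$$
Thus $x_{j+1}\le C\mathsf B^2x_j^{1/4}$. Since $x_1\le C\sqrt\varepsilon$ by (3),
$$
\max_{1\le j\le k}x_j\le C\mathsf B^3\varepsilon^{4^{-k}}\le C\mathsf B^3e^{-5^k}.
$$

Let $\bar\nu$ be the time average of the laws of $Z_t$. Taylor's formula to order $k$ and the moment bounds show that the characteristic functions satisfy
$$
|\widehat{\bar\nu}(\xi)-\hat\gamma(\xi)|\le C|\xi|\,2^{-k}\qquad\text{for }|\xi|\le\omega:=c\sqrt k, \tag{22}
$$
provided $c$ is small.

**Step 2. Split the indicator by frequency.** Take an even Schwartz function $\phi$ of integral one whose Fourier transform is supported in $[-1,1]$. Put $\phi_\omega=\omega\phi(\omega\,\cdot)$. By (22) and Fourier inversion,
$$
|(\bar\nu-\gamma)(\mathbf 1_{(a,\infty)}*\phi_\omega)|\le C\omega2^{-k}.
$$

The remainder of the indicator is $r(\omega(z-a))$, where $r$ is a fixed, rapidly decreasing function that is odd almost everywhere. Its first primitive from $-\infty$ decreases rapidly, and its second primitive is bounded. Hence the remainder equals $\Psi''$ for a function $\Psi$ with
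$$
\|\Psi\|_\infty+\int|\Psi'(z)|(1+|z|)\,dz\le C\omega^{-2}.
$$
Tanaka's formula bounds the expected occupation density of $Z$, uniformly over the level and the attack. Itô's formula for $\Psi(Z)$ then gives $|\bar\nu(\Psi'')|\le C\omega^{-2}$. The zero attack gives the same bound for $\gamma(\Psi'')$. Therefore $\Delta(\varepsilon)\le C/k$.

### C.2 Lower bound

We work in the attack-free model and use Proposition 9. Let $k$ be a large even integer, and put
$$
\omega=C_0\sqrt k,\qquad\delta=c_0/\omega,\qquad\eta=e^{-\omega^2/4}.
$$
The large constant $C_0$ and the small constant $c_0$ are fixed below.

**Step 1. Introduce an oscillation.** Let $\dot{\tilde\mu}=\omega\sin\vartheta$ and $\tilde\mu_0=0$, where $\vartheta=\omega(\mu-\tilde\mu)$. Define
$$
g^0_t(x)=\delta\,\frac tT\,\sin\big(\omega(x-\tilde\mu_t-a)\big).
$$
On the time scale $\omega^2t$, the phase $\vartheta$ is a fixed ergodic diffusion on the circle. Its invariant density is proportional to $\exp(2\cos\vartheta/H^2)$. Hence, for every $t>0$,
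$$
\mathbb E\cos\vartheta_t\to c_*>0\qquad(k\to\infty). \tag{23}
$$

For a bounded function $g$, define
$$
\ell_j(g;y)=\frac{(g*\gamma)^{(j)}(y)}{\sqrt{j!}}=\int g(y+z)\,\frac{\mathrm{He}_j(z)}{\sqrt{j!}}\,\gamma(dz).
$$
Then $|\ell_j(g;y)|\le\|g\|_\infty$. For a unit sinusoid of frequency $\omega$,
$$
|\ell_j|\le\frac{e^{-\omega^2/2}\omega^j}{\sqrt{j!}}\le2^{j/2}\eta. \tag{24}
$$

**Step 2. Choose a space of corrections.** Let $\mathcal E$ be the space of real trigonometric polynomials with frequencies $\omega_l=l/\sqrt k$, where $1\le|l|\le k/2$. For every $y$, the map $g\mapsto(\ell_j(g;y))_{j=1}^k$ is a bijection from $\mathcal E$ to $\mathbb R^k$, and
$$
\|g\|_{C^2}\le C^k\max_{1\le j\le k}|\ell_j(g;y)|. \tag{25}
$$

To prove this, translate so that $y=0$, and write $g*\gamma=\sum c_le^{i\omega_lx}$. If the maximum in (25) is $M$, then $|\sum_lc_l\omega_l^j|\le k^{j/2}M$ for $1\le j\le k$. Lagrange interpolation at the nodes $\omega_l$ gives
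$$
|c_l\omega_l|\le M\sqrt k\prod_{i\ne l}\frac{\sqrt k+|\omega_i|}{|\omega_l-\omega_i|}
\le M\sqrt k\,\frac{(2k)^{k-1}}{((k/2-1)!)^2}\le C^kM .
$$
Undoing the convolution costs at most $e^{k/8}$. This proves (25), and bijectivity follows because $\dim\mathcal E=k$.

Fix $\mathsf B=C_1^k$, with $C_1\ge8$ at least as large as the constant in (25). Choose $C_0$ so that $\eta^{1/4}\le\mathsf B^{-4}$. By (24), for large $k$,
$$
|\ell_j(g^0_t;y)|+|\ell_j(\partial_tg_t^0;y)|\le\mathsf B\eta\qquad(0\le j\le k+2).
$$

**Step 3. Stabilize the moments.** Put $g=g^0+g^1$, with $g^1_t\in\mathcal E$, and let $e_j(t)=\ell_j(g_t;\mu_t)$. Itô's formula gives
$$
de_j=H\sqrt{j+1}\,e_{j+1}\,dI+(d_j+u_j)\,dt,
$$
where
$$
d_j=\tfrac12H^2\sqrt{(j+1)(j+2)}\,e_{j+2}+\ell_j(\partial_tg^0;\mu_t),\qquad
u_j=\ell_j(\partial_tg^1;\mu_t).
$$
For $1\le j\le k$, set
$$
\theta_j=\eta^{3/4}\,2^{-2^{k-j}},\qquad\Lambda_j=\frac{\eta^{1/2}}{2\theta_j}.
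$$
Let $u_j$ be $-\Lambda_je_j-d_j$, clipped to $[-\eta^{1/2},\eta^{1/2}]$. With $g^1_0=0$, this is a pathwise Lipschitz differential equation in $\mathcal E$. By (25), on every path,
$$
\|g^1_t\|_{C^2}+\|\partial_tg^1_t\|_{C^2}\le C\mathsf B\eta^{1/2}\le2^{-k}. \tag{26}
$$

Let $\tau$ be the first time at which $|e_j|=\theta_j$ for some $1\le j\le k$. Before $\tau$, estimate (25) gives $\|g^1\|_\infty\le\mathsf B\eta^{3/4}$, and hence $|e_{k+1}|,|e_{k+2}|\le2\mathsf B\eta^{3/4}$. The clipping is therefore inactive. Using $\theta_{j+1}^2=\eta^{3/4}\theta_j$ for $j<k$, we obtain
$$
\operatorname{drift}e_j=-\Lambda_je_j,\qquad
|\operatorname{vol}e_j|^2\le\lambda_j^2:=\mathsf B^3\eta^{3/4}\theta_j\qquad(t<\tau,\ 1\le j\le k).
$$

Before $\tau$, the process $\exp(\Lambda_je_j^2/(2\lambda_j^2))$ has drift at most $\Lambda_j/2$, and it starts at one. Also,
$$
\frac{\Lambda_j\theta_j^2}{2\lambda_j^2}=\frac{\eta^{-1/4}}{4\mathsf B^3}\ge4^k,\qquad\log\Lambda_j=O(2^k).
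$$
Optional stopping gives, for large $k$,
$$
\mathbb P(\tau\le T)\le\sum_{j=1}^k(1+\Lambda_jT)\,e^{-4^k}\le2^{-2^k}.
$$
Since $|e_1|\le\theta_1$ before $\tau$ and $|e_1|\le1$ always,
$$
\mathbb E\int_0^Te_1^2\,dt\le C\,2^{-2^k}. \tag{27}
$$

**Step 4. Recover a bounded attack.** For large $k$ we have $|g|\le1/2$. Write $\partial_tg^0+\frac12\Sigma\,\partial_x^2g^0=\partial_x\Phi$, where $\Phi$ is a sinusoid with $|\Phi|\le Cc_0$.

Set $f=\mathsf c_t(1+g)$, with $\mathsf c_0=1$. Choose $\dot{\mathsf c}/\mathsf c$ so that
$$
F=z\Phi+Az\,\partial_xg+\partial_tg^1+\tfrac12\Sigma\,\partial_x^2g^1+\frac{\dot{\mathsf c}}{\mathsf c}(1+g)
$$
has zero $\gamma$-mean. By (26), for large $k$ we have $|\dot{\mathsf c}/\mathsf c|\le Cc_0$ and $|F|\le Cc_0(1+|z|)$. Equation (6) is solved by
$$
\rho=\frac1{1+g}\Big(\Sigma\,\partial_xg-\Phi-\frac1{\gamma(z)}\int_{-\infty}^zF\gamma\Big).
$$

Because $F$ is centered, the last integral can be estimated over the tail beyond $z$. The inequality
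$$
\int_{|z|}^\infty(1+y)\gamma(y)\,dy\le C\gamma(z)
$$
then gives $|\rho|\le Cc_0$. Choose $c_0$ so that this is at most $\varrho$.

By (11), the mass $\mathsf M_t=\int p_t=\mathsf c_t(1+e_0)$ has zero drift. It is a bounded martingale with mean one, so Proposition 9 applies. The resulting conditional mean is $e_1/(1+e_0)$. By (3), (27) and the boundedness of $\mathsf M$,
$$
\mathcal S(\rho)\le C\,2^{-2^k}. \tag{28}
$$

**Step 5. Evaluate the damage.** Integration by parts gives
$$
\int_a^\infty g^0_t(z+\mu_t)\,\gamma(z)\,dz=\frac tT\,\frac\delta\omega\,\gamma(a)\cos\vartheta_t+O(\delta\omega^{-2}).
$$
Both $g^1$ and $e_0$ are $O(2^{-k})$. Pinsker's inequality and (28) give $\mathbb E|\mathsf M_t-1|=O(2^{-k})$. Since $\delta/\omega=c_0/(C_0^2k)$, the limit (23) shows that the integrated exceedance probability increases by at least $c/k$.

Finally, (28) is at most $\varepsilon$ for some large even $k\le C\log\log(1/\varepsilon)$. This proves the lower bound. ∎
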